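# Perturbed Conditional Gradient Sliding: The Optimal Noise Term for Every Feasible Set

Claude

*Autonomous unpublished manuscript*

## Abstract

We present a projection-free method for smooth stochastic convex optimization that makes $\mathcal O(LD_X^2/\epsilon)$ linear optimization calls. For sub-Gaussian gradient noise, it replaces the term $\sigma^2D_X^2/\epsilon^2$ in the sample complexity of Lan, Pokutta, Zhou and Zink (2017) by $w^2/\epsilon^2$, where $w$ is the Gaussian width of the feasible set. The gain is of order $n/\ln n$ on the simplex in $\mathbb R^n$, and the new term is optimal for every feasible set.

## 1. Introduction

Conditional gradient (CG) methods (Frank and Wolfe, 1956) are attractive when linear optimization over the feasible set is much cheaper than projection. We study the problem

$$f^*:=\min_{x\in X}f(x),\tag{1.1}$$

where $X\subseteq\mathbb R^n$ is convex and compact with Euclidean diameter $D_X$, and $f$ is convex with

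$$\|f'(x)-f'(y)\|\le L\|x-y\|,\qquad\forall x,y\in X.\tag{1.2}$$

The set is accessed by a linear optimization (LO) oracle or a weak separation (LOsep) oracle. The function is accessed by an unbiased stochastic first-order (SFO) oracle with total variance at most $\sigma^2$. The goal is a stochastic $\epsilon$-solution, i.e., $\bar x\in X$ with $\mathbb E[f(\bar x)-f^*]\le\epsilon$. We write $\kappa:=LD_X^2/\epsilon$ and assume $\kappa\ge1$.

The CALSGD method of Lan et al. (2017, Theorem 3 and Corollary 4) combines conditional gradient sliding (Lan and Zhou, 2016) with lazy CG steps (Braun et al., 2017). It requires

$$\mathcal O\big(\sqrt\kappa+\sigma^2D_X^2/\epsilon^2\big)\tag{1.3}$$

SFO calls and, with high probability, $\mathcal O(\kappa)$ LOsep calls. These orders are optimal in the worst case over $X$ (Nemirovski and Yudin, 1983; Jaggi, 2013; Lan, 2013). Other work has addressed variance reduction (Hazan and Luo, 2016; Yurtsever et al., 2019), adaptation to smoothness (Ouyang and Squires, 2021; Takahashi, 2026), and curved feasible sets (Grimmer and Liu, 2026).

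The noise term in (1.3), however, is the one needed for a Euclidean ball, and the sets on which CG methods are used are usually far smaller. For Gaussian noise with covariance $\Sigma$, a finer measure is the *Gaussian width*

$$w=w(X,\Sigma):=\mathbb E\max_{x\in X}\langle\zeta,x\rangle,\qquad\zeta\sim\mathcal N(0,\Sigma).\tag{1.4}$$

Here $\sigma^2=\operatorname{tr}\Sigma$, and $w\le\sigma D_X$ always holds. For $\Sigma=I$, a polytope with $V$ vertices has $w^2\le2D_X^2\ln V$. The width of the spectrahedron is the expected largest eigenvalue of a symmetric Gaussian matrix. These facts give the following comparison.

| Feasible set | $\sigma^2D_X^2$ | $w^2$ |
|---|---|---|
| Simplex or $\ell_1$ ball in $\mathbb R^n$ | $\Theta(n)$ | $\mathcal O(\ln n)$ |
| Birkhoff or Hamiltonian cycle polytope, $d$ nodes | $\Theta(d^3)$ | $\mathcal O(d^2\ln d)$ |
| Spectrahedron of $d\times d$ matrices | $\Theta(d^2)$ | $\mathcal O(d)$ |

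Known ways of exploiting the width have a price. One can estimate every gradient until its error varies by at most $\epsilon$ over $X$ (d'Aspremont, 2008; Jaggi, 2013). This takes $\mathcal O(\kappa w^2/\epsilon^2)$ samples in CG and $\mathcal O(\sqrt\kappa\,w^2/\epsilon^2)$ in sliding. In private learning, Talwar et al. (2014) proved width bounds for noisy CG, with the former rate, and for mirror descent, which needs a suitable prox-function and nonlinear subproblems over $X$. To our knowledge, the best noise term available with $\mathcal O(\kappa)$ LO calls is therefore $\min\{\sigma^2D_X^2,\sqrt\kappa\,w^2\}/\epsilon^2$.

**Contributions**

We introduce the perturbed conditional gradient sliding (PCGS) method. Suppose the noise is the sum of a sub-Gaussian part with known proxy $\Sigma$ and an arbitrary remainder of variance at most $\sigma_r^2$. Both parts may depend on the query point. Then PCGS, querying only feasible points, needs

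$$\mathcal O\Big(\sqrt\kappa+\frac{w^2+\sigma_r^2D_X^2}{\epsilon^2}\Big)\ \text{SFO calls}\qquad\text{and}\qquad\mathcal O(\kappa)\ \text{LO calls}.\tag{1.5}$$

The choice $\Sigma=0$ recovers (1.3) under its original assumptions. For $\sigma_r=0$ we also give a high-probability bound. The count $\mathcal O(\kappa)$ holds surely, and it applies to the LOsep oracle as defined by Lan et al. (2017). A lazy implementation, which never uses the minimizer returned by a negative call, costs an extra logarithmic factor.

We then show that the term $w^2/\epsilon^2$ and our dependence on the confidence level are optimal for *every* $X$ and $\Sigma$, even among methods that know $X$ completely. We also show that the recursion underlying CALSGD cannot attain this term with its batch schedules.

Finally, we treat noise that only has a bounded second moment in a non-Euclidean norm. If $f$ is smooth on $\mathbb R^n$ and may be queried on a simple superset of $X$, we attain the sample complexity of accelerated mirror descent with $\mathcal O(\kappa)$ LO calls.

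Several ingredients come from earlier work:

- Perturbed linear minimization is due to Hannan and to Kalai and Vempala (2005). Its smoothing interpretation is developed by Abernethy et al. (2014).
- Simulating future noise is the random playout of Rakhlin et al. (2012), and (2.3) below is an admissibility condition in their sense.
- Averages of perturbed LO answers appear in Hazan and Minasyan (2020), Suggala and Netrapalli (2020), and Dubois-Taine et al. (2022).
- Our inner analysis uses the dual view of CG (Bach, 2015).

What is new is a sliding scheme in which the perturbations absorb the gradient noise without affecting acceleration or the order of the LO count.

### 1.1 Notation and terminology

The norm $\|\cdot\|$ is Euclidean and $x^*$ solves (1.1). We translate coordinates so that the starting point is $0\in X$, which does not change $w$. With $l_f(x;y):=f(x)+\langle f'(x),y-x\rangle$, we have

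$$l_f(x;y)\le f(y)\le l_f(x;y)+\tfrac L2\|y-x\|^2,\qquad\forall x,y\in X.\tag{1.6}$$

A centered random vector $\delta$ is *sub-Gaussian with proxy $\Sigma$* if $\mathbb Ee^{\langle v,\delta\rangle}\le e^{v^T\Sigma v/2}$ for all $v$. It is *$\Sigma$-dominated* if $\mathbb E\phi(\delta)\le\mathbb E\phi(\zeta)$ for all convex $\phi:\mathbb R^n\to\mathbb R$, where $\zeta\sim\mathcal N(0,\Sigma)$. Lemma 3 shows that the two notions agree up to an absolute constant. We also put $\rho:=\max_{x,y\in X}\|\Sigma^{1/2}(x-y)\|$.

## 2. Perturbed Conditional Gradient Sliding

### 2.1 The algorithm

Each SFO call uses a fresh sample $\xi$. We assume that for all $z\in X$,

$$F'(z,\xi)=f'(z)+\delta(z,\xi)+r(z,\xi),\qquad\mathbb E\delta=\mathbb Er=0,\qquad\mathbb E\|r\|^2\le\sigma_r^2.\tag{2.1}$$

The method observes only $F'$. Given an iteration limit $N$ and batch sizes $B_1,\dots,B_N$, define

$$A_k:=\frac{k(k+1)}2,\qquad\gamma_k:=\frac2{k+1},\qquad Q_k:=\sum_{i=k+1}^N\frac{i^2}{B_i}.$$

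The method uses *penalties* $R_0,\dots,R_N$. These are random continuous functions on $X$ with $\mathbb E\max_X|R_k|<\infty$. Their values

$$M_k(c):=\mathbb E\min_{v\in X}\{\langle c,v\rangle+R_k(v)\}\tag{2.2}$$

are concave and Lipschitz in $c$. We call the penalties *admissible* if, for all $c\in\mathbb R^n$, $z\in X$ and $1\le k\le N$,

$$\mathbb E\,M_k(c+k\bar\delta)\ge M_{k-1}(c),\tag{2.3}$$

where $\bar\delta$ is the average of $B_k$ independent copies of $\delta(z,\xi)$. Our main choice is the linear penalty

$$R_k(v)=\sqrt{Q_k}\,\langle\zeta,v\rangle,\qquad\zeta\sim\mathcal N(0,\Sigma).\tag{2.4}$$

A second choice appears in Section 4.

---

**Algorithm 1** The PCGS method

**Input:** integers $N,m,B_1,\dots,B_N\ge1$, numbers $\beta\ge2L$ and $\eta\ge0$, and penalties $\{R_k\}$.

Set $y_0=\bar u_0=0$ and $G_0=0$. For $k=1,\dots,N$, compute

$$\begin{aligned}
z_k&=(1-\gamma_k)y_{k-1}+\gamma_k\bar u_{k-1},\\
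G_k&=G_{k-1}+\tfrac{k}{B_k}\textstyle\sum_{j=1}^{B_k}F'(z_k,\xi_{k,j}),\\
(x_k,\bar u_k)&=\mathrm{PCG}(G_k,R_k,\beta,m,\eta),\\
y_k&=(1-\gamma_k)y_{k-1}+\gamma_kx_k.
\end{aligned}$$

**Output:** $y_N$.

---

The method differs from CALSGD in three ways. Firstly, the inner procedure receives the weighted sum of all past gradients. Secondly, under (2.4), each LO call sees a fresh simulation of the noise still to come, which limits how well its answer can fit the latest batch. Thirdly, the inner procedure returns two points: one updates the output and the other determines the next query.

### 2.2 The perturbed conditional gradient procedure

---

**Procedure 1** $\mathrm{PCG}(G,R,\beta,m,\eta)$

Set $u_1=0$. For $t=1,\dots,m$:

1. Draw an independent copy $R^t$ of $R$.
2. Find $v_t\in X$ minimizing $\langle G+\beta u_t,v\rangle+R^t(v)$ over $X$ up to additive error $\eta$.
3. Set $u_{t+1}=u_t+\frac2{t+1}(v_t-u_t)$.

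**Output:** $x=u_{m+1}$ and $\bar u=\sum_{t=1}^m\pi_tu_t$, where $\pi_t:=t/A_m$.

---

All points generated lie in $X$, and $x=\sum_t\pi_tv_t$. Under (2.4), Step 2 is one LO call. To state the guarantee, let

$$\mu_t(c):=\min_{v\in X}\{\langle c,v\rangle+R^t(v)\},\qquad M:=\mathbb E\mu_t,\qquad V(G,u):=M(G+\beta u)-\tfrac\beta2\|u\|^2.$$

**Theorem 1** *For any fixed $p,u'\in\mathbb R^n$, the output of Procedure 1 satisfies*

$$\langle p,x\rangle+\tfrac\beta2\|x-u'\|^2\le V(G,\bar u)-V(G-p,u')+\eta+\frac{2\beta D_X^2}{m+1}+\sum_{t=1}^m\pi_te_t,\tag{2.5}$$

*where $e_t:=(\mu_t-M)(G+\beta u_t)-(\mu_t-M)(G-p+\beta u')$ is a martingale difference sequence.*

**Proof** Both arguments in $e_t$ are determined before $R^t$ is drawn, so $e_t$ has conditional mean zero.

Let $\ell(u,v):=\beta\langle u,v\rangle-\frac\beta2\|u\|^2$. Step 2 and the definition of $\mu_t$ give

$$\begin{aligned}
\langle G,v_t\rangle+R^t(v_t)+\ell(u_t,v_t)&\le\mu_t(G+\beta u_t)-\tfrac\beta2\|u_t\|^2+\eta,\\
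\langle G-p,v_t\rangle+R^t(v_t)+\ell(u',v_t)&\ge\mu_t(G-p+\beta u')-\tfrac\beta2\|u'\|^2.
\end{aligned}$$

Subtracting, we obtain

$$\langle p,v_t\rangle+\ell(u_t,v_t)-\ell(u',v_t)\le V(G,u_t)-V(G-p,u')+\eta+e_t.\tag{2.6}$$

Expanding the square in Step 3 yields

$$A_t\|u_{t+1}\|^2=A_{t-1}\|u_t\|^2+t\big(2\langle u_t,v_t\rangle-\|u_t\|^2\big)+\tfrac{2t}{t+1}\|v_t-u_t\|^2.$$

We sum over $t$ and multiply by $\beta/(2A_m)$ to get

$$\sum_t\pi_t\ell(u_t,v_t)\ge\tfrac\beta2\|x\|^2-\frac{2\beta D_X^2}{m+1}.$$

Moreover, $\sum_t\pi_t\ell(u',v_t)=\ell(u',x)=\frac\beta2\|x\|^2-\frac\beta2\|x-u'\|^2$. Averaging (2.6) with weights $\pi_t$ and using the concavity of $V(G,\cdot)$ proves (2.5). ∎

### 2.3 The convergence properties of PCGS

We first give a bound for arbitrary admissible penalties.

**Theorem 2** *Assume (2.1) and (2.3), and let $\beta>2L$. For every fixed $x\in X$,*

$$A_N\,\mathbb E[f(y_N)-f(x)]\le K(x)+\frac{\sigma_r^2Q_0}{2(\beta-2L)},\tag{2.7}$$

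*where*

$$K(x):=\frac\beta2\|x\|^2+\frac{2N\beta D_X^2}{m+1}+N\eta+\mathbb ER_N(x)-M_0(0).$$

*If $\sigma_r=0$, then $\beta=2L$ is allowed and the last term of (2.7) is omitted.*

**Proof** Since $y_k-z_k=\gamma_k(x_k-\bar u_{k-1})$, relation (1.6) implies

$$f(y_k)\le(1-\gamma_k)f(y_{k-1})+\gamma_k\big[f(x)+\langle f'(z_k),x_k-x\rangle\big]+\tfrac{L\gamma_k^2}2\|x_k-\bar u_{k-1}\|^2.$$

We have $A_k(1-\gamma_k)=A_{k-1}$, $A_k\gamma_k=k$ and $A_k\gamma_k^2\le2$. Multiplying by $A_k$ and summing therefore gives

$$A_N[f(y_N)-f(x)]\le\sum_{k=1}^N\Big[k\langle f'(z_k),x_k-x\rangle+L\|x_k-\bar u_{k-1}\|^2\Big].\tag{2.8}$$

Let $\delta_k$ and $r_k$ be the batch averages of the two noise parts. Let $V_k$ be the function $V$ associated with $R_k$. Conditionally on the past and on the $k$-th batch, apply Theorem 1 with

$$p=k\big(f'(z_k)+r_k\big),\qquad u'=\bar u_{k-1},$$

and call the resulting martingale sum $E_k$. Note that $G_k-p=G_{k-1}+k\delta_k$. Put

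$$c_k:=G_{k-1}+\beta\bar u_{k-1},\qquad d_k:=M_{k-1}(c_k)-M_k(c_k+k\delta_k).$$

Then (2.5) reads

$$\begin{aligned}
k\langle f'(z_k)+r_k,x_k\rangle+\tfrac\beta2\|x_k-\bar u_{k-1}\|^2\le{}&V_k(G_k,\bar u_k)-V_{k-1}(G_{k-1},\bar u_{k-1})\\
&+d_k+E_k+\eta+\tfrac{2\beta D_X^2}{m+1}.
\end{aligned}$$

The values $V_k$ telescope. At the two ends, $V_0(0,0)=M_0(0)$ and

$$V_N(G_N,\bar u_N)\le\langle G_N,x\rangle+\mathbb ER_N(x)+\tfrac\beta2\|x\|^2.$$

The latter follows by taking $v=x$ in (2.2) and using $\ell(\bar u_N,x)\le\frac\beta2\|x\|^2$. Since $G_N=\sum_kk(f'(z_k)+\delta_k+r_k)$, combining with (2.8) yields

$$\begin{aligned}
A_N[f(y_N)-f(x)]\le K(x)&+\sum_{k=1}^N\big[E_k+d_k+k\langle\delta_k,x\rangle\big]\\
&+\sum_{k=1}^N\Big[k\langle r_k,x-x_k\rangle-\tfrac{\beta-2L}2\|x_k-\bar u_{k-1}\|^2\Big].
\end{aligned}\tag{2.9}$$

The points $c_k$, $z_k$ and $\bar u_{k-1}$ are determined before the $k$-th batch. Hence $\mathbb Ed_k\le0$ by (2.3), while $E_k$ and $\langle\delta_k,x\rangle$ have mean zero.

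If $\sigma_r=0$, the last sum is nonpositive. Otherwise, by Young's inequality, its $k$-th term is at most

$$k\langle r_k,x-\bar u_{k-1}\rangle+\frac{k^2\|r_k\|^2}{2(\beta-2L)}.$$

The first summand has mean zero, and $\mathbb E\|r_k\|^2\le\sigma_r^2/B_k$. This proves (2.7). ∎

To cover sub-Gaussian noise we use Talagrand's comparison theorem (see Vershynin, 2018, Section 8.6). It provides an absolute constant $c_0$ such that

$$\mathbb E\max_{a\in T}\langle a,\delta\rangle\le c_0\,\mathbb E\max_{a\in T}\langle a,\zeta\rangle$$

for every finite set $T$, whenever $\delta$ is sub-Gaussian with proxy $\Sigma$ and $\zeta\sim\mathcal N(0,\Sigma)$. The next lemma is due to van Handel (2025), building on a tensorization argument of J. Liu. We include a derivation for completeness.

**Lemma 3** *A sub-Gaussian vector with proxy $\Sigma$ is $c_0^2\Sigma$-dominated.*

**Proof** By monotone convergence it suffices to treat a finite maximum $\phi(y)=\max_i\{\langle a_i,y\rangle+b_i\}$. Let $i(y)$ be the first maximizing index and $\bar b:=\mathbb Eb_{i(\delta)}$. For $\tau>0$, let $\mathcal I$ be the nonempty set of tuples $(i_1,\dots,i_J)$ with $\frac1J\sum_jb_{i_j}\ge\bar b-\tau$.

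Take independent copies $\delta^j$ and $\zeta^j$. By the law of large numbers, $(i(\delta^j))_j\in\mathcal I$ with probability tending to one as $J\to\infty$. By Cauchy–Schwarz, the complementary event contributes $o(1)$ to the first inequality below. Talagrand's theorem in $\mathbb R^{nJ}$ gives the second:

$$\begin{aligned}
\mathbb E\langle a_{i(\delta)},\delta\rangle&\le\tfrac1J\,\mathbb E\max_{\mathcal I}\sum_j\langle a_{i_j},\delta^j\rangle+o(1)\\
&\le\tfrac1J\,\mathbb E\max_{\mathcal I}\sum_j\langle a_{i_j},c_0\zeta^j\rangle+o(1)\le\mathbb E\phi(c_0\zeta)-\bar b+\tau+o(1).
\end{aligned}$$

Add $\bar b$, let $J\to\infty$, and then let $\tau\to0$. ∎

We can now specify the parameters and obtain the main result.

**Corollary 4** *Assume (2.1), with $\delta(z,\xi)$ being $\Sigma$-dominated for every $z\in X$. Given integers $N,S\ge1$, use the penalties (2.4) and*

$$B_k=\Big\lceil\frac{kS}{A_N}\Big\rceil,\qquad m=4N,\qquad\beta=2L+\frac{\sigma_rA_N}{D_X\sqrt{2S}}.\tag{2.10}$$

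*Then PCGS makes at most $S+N$ SFO calls and $4N^2$ LO calls of accuracy $\eta$.*

*a) We have*

$$\mathbb E[f(y_N)-f^*]\le\frac{4LD_X^2}{N(N+1)}+\frac{w+\sqrt2\,\sigma_rD_X}{\sqrt S}+\frac{2\eta}{N+1}.\tag{2.11}$$

*b) If $\sigma_r=0$ and $\Lambda\in(0,1)$, then with probability at least $1-\Lambda$,*

$$f(y_N)-f^*\le\frac{4LD_X^2}{N(N+1)}+\frac{w+5\rho\sqrt{\ln(3/\Lambda)}}{\sqrt S}+\frac{2\eta}{N+1}.\tag{2.12}$$

*c) A stochastic $\epsilon$-solution is found within the bounds (1.5) by choosing*

$$N=\big\lceil\sqrt{12\kappa}\,\big\rceil,\qquad S=1+\big\lfloor9(w+\sqrt2\,\sigma_rD_X)^2/\epsilon^2\big\rfloor,\qquad\eta=(N+1)\epsilon/6.\tag{2.13}$$

By Lemma 3, the same conclusions hold for sub-Gaussian noise after replacing $\Sigma$ by $c_0^2\Sigma$.

**Proof** The oracle counts are immediate. Replacing the independent summands of $k\bar\delta$ by Gaussian vectors one at a time shows that $k\bar\delta$ is $(k^2/B_k)\Sigma$-dominated. Since $M_k$ is concave and $Q_{k-1}=Q_k+k^2/B_k$,

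$$\mathbb EM_k(c+k\bar\delta)\ge\mathbb EM_k\big(c+k\zeta/\sqrt{B_k}\big)=M_{k-1}(c).\tag{2.14}$$

Thus the penalties are admissible. Also $R_N=0$, $M_0(0)=-\sqrt{Q_0}\,w$ and $Q_0\le A_N^2/S$. Hence

$$K(x^*)\le\beta D_X^2+N\eta+A_Nw/\sqrt S.$$

Substituting this and the value of $\beta$ into (2.7) proves part a). Under (2.13), each term in (2.11) is at most $\epsilon/3$, which proves part c).

For part b) we bound the three random sums in the first line of (2.9). We use Gaussian concentration: an $H$-Lipschitz function $h$ of a standard Gaussian vector satisfies $\mathbb Ee^{s(h-\mathbb Eh)}\le e^{s^2H^2/2}$. Since $0\in X$, the maps $y\mapsto\mu_t(c+\Sigma^{1/2}y)$ and $y\mapsto M_k(c+\Sigma^{1/2}y)$ are $\rho$-Lipschitz. Let $s\ge0$.

Given the past, $e_t$ is a centered $2\rho\sqrt{Q_0}$-Lipschitz function of the standard Gaussian vector defining $R^t$. Moreover, $N\sum_t\pi_t^2\le2N/(m+1)\le1/2$. Successive conditioning gives

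$$\mathbb E\exp\Big(s\sum_kE_k\Big)\le\exp(s^2\rho^2Q_0).$$

Next, $y\mapsto e^{-sM_k(c_k+y)}$ is convex. Domination, the equality in (2.14), and concentration give

$$\mathbb E[e^{sd_k}\mid\text{past}]\le\exp\big(s^2\rho^2k^2/(2B_k)\big).$$

Domination gives the same bound for $k\langle\delta_k,x^*\rangle$. So each of the two remaining sums has moment generating function at most $\exp(s^2\rho^2Q_0/2)$.

By Chernoff's inequality and a union bound, with probability at least $1-\Lambda$ the three sums total at most $(2+2\sqrt2)\rho\sqrt{Q_0\ln(3/\Lambda)}$. Dividing by $A_N$ proves (2.12). ∎

The sub-Gaussian case includes logistic regression with sub-Gaussian features, since the stochastic gradient is then a bounded multiple of the feature vector. The splitting (2.1) also helps with heavier tails. Suppose the noise has independent coordinates whose $q$-th absolute moments are at most one, for some $q>2$. Truncating at $n^{1/q}$ and centering gives a part with proxy $n^{2/q}I$ and a remainder with $\sigma_r^2\le n^{2/q}$. On the simplex, the noise term falls from $\mathcal O(n/\epsilon^2)$ to $\mathcal O(n^{2/q}\ln n/\epsilon^2)$.

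### 2.4 Implementation by weak separation

Given $c$, $v\in X$, $\Phi>0$ and $\alpha\ge1$, the LOsep oracle gives one of two answers. A *positive* call returns $y\in X$ with $\langle c,v-y\rangle>\Phi/\alpha$. A *negative* call certifies that $\max_{y\in X}\langle c,v-y\rangle\le\Phi$.

In Lan et al. (2017, Oracle 1), a negative call also returns an exact minimizer. One call with $\Phi>\alpha\|c\|D_X$ therefore implements Step 2, and $4N^2$ calls suffice in their model. This forgoes the practical benefit of laziness, so we also give an implementation that uses only the certificate. It relies on threshold scaling as in Braun et al. (2017). Like CALSGD, it makes one LO call per outer iteration.

**Corollary 5** *In the setting of Corollary 4.c), PCGS can be implemented with $N$ LO calls and an expected number of $\mathcal O(\alpha\kappa\log(2\alpha\kappa))$ LOsep calls whose negative answers contain no point.*

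**Proof** Compute $v_1$ by an LO call. For $t\ge2$, start from $v_{t-1}$ with $\Phi=\eta$, and move to the returned point after every positive call. Double $\Phi$ after each positive call until the first negative call. Then, while $\Phi>\eta$, halve $\Phi$ and call the oracle until it answers negatively. The final point is $\eta$-optimal.

Let $h$ be the suboptimality of $v_{t-1}$ for the new objective, and let $j$ be the number of doublings. The doubling stage gains at least $(2^j-1)\eta/\alpha$, so $j\le\log_2(1+\alpha h/\eta)$. Each of the $j$ halving stages starts with suboptimality at most $2\Phi$ and hence makes at most $2\alpha+1$ calls. The total is at most $1+(2\alpha+2)j$.

Consecutive objectives differ by $\beta(u_t-u_{t-1})$ plus an $\mathcal N(0,2Q_k\Sigma)$ vector. Therefore

$$\mathbb Eh\le\eta+\beta D_X^2+3\sqrt{Q_0}\,w\le\eta+3A_N\epsilon\le10N\eta.$$

Jensen's inequality gives $\mathbb Ej\le\log_2(1+10\alpha N)$. There are at most $4N^2$ steps, and the claim follows. ∎

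## 3. Optimality of the noise term

In this section the SFO returns $f'(z)$ plus independent $\mathcal N(0,\Sigma)$ noise. The proof of the next theorem uses standard Bayesian and two-point arguments.

**Theorem 6** *Fix $X$ and $\Sigma$. Consider any randomized method that knows both, makes at most $S$ SFO calls, and outputs $\hat x\in X$.*

*a) For some linear $f$, $\ \mathbb E[f(\hat x)-f^*]\ge(1-2^{-1/2})\,w/\sqrt S$.*

*b) For each $\Lambda\in(0,1/4)$ there is a linear $f$ such that $f(\hat x)-f^*\ge\rho\sqrt{\ln(1/(4\Lambda))/(8S)}$ with probability at least $\Lambda$.*

*c) If $X$ is the simplex and $\Sigma=I$, the constant in part a) can be replaced by $1-o(1)$ as $n\to\infty$.*

**Proof** Let $f(x)=-\langle\theta,x\rangle$. The answers do not depend on the query points, so we may give the method $S$ independent $\mathcal N(\theta,\Sigma)$ vectors. Denote their mean by $Y$.

For part a), draw $\theta\sim\mathcal N(0,\Sigma/S)$. Its posterior mean is $Y/2\sim\mathcal N(0,\Sigma/(2S))$. Thus

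$$\mathbb E\langle\theta,\hat x\rangle=\mathbb E\langle Y/2,\hat x\rangle\le\frac w{\sqrt{2S}},\qquad\mathbb E\max_{x\in X}\langle\theta,x\rangle=\frac w{\sqrt S}.$$

Some fixed $\theta$ has at least the average error.

For part b), assume $\rho>0$ and let $x^+,x^-$ attain $\rho$. Take $\theta=\pm t\Sigma(x^+-x^-)/\rho$ with $t^2=\ln(1/(4\Lambda))/(2S)$. The errors of any point of $X$ in the two instances sum to at least $t\rho$. The two sample distributions have Kullback–Leibler divergence $2St^2$. By the Bretagnolle–Huber inequality, the two probabilities of an error of at least $t\rho/2$ sum to at least $\frac12e^{-2St^2}=2\Lambda$.

For part c), recall that the maximum of $n$ independent standard normals is $(1+o(1))\sqrt{2\ln n}$, both in probability and in mean. Fix $\tau\in(0,1)$. Let $\theta$ have a single nonzero entry $(1-\tau)\sqrt{2\ln n/S}$ at a uniformly random index $J$. The posterior of $J$ is maximized at the largest coordinate of $Y$, so

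$$\mathbb E\hat x_J\le\operatorname{Prob}\{J=\operatorname{argmax}_iY_i\}=o(1).$$

The average error is thus at least $(1-\tau-o(1))w/\sqrt S$, and $\tau$ is arbitrary. ∎

Hence the noise term in (2.12) is optimal up to an absolute factor for every $X$ and $\Sigma$, at every confidence level $\Lambda\le1/8$ in its dependence on $\Lambda$. The coefficient one of $w/\sqrt S$ in (2.11) cannot be lowered in general. We make no set-by-set optimality claim for the terms involving $\kappa$.

One may ask whether a sharper analysis of CALSGD would give the same bound. Its convergence proof allows exact solutions of the subproblems. In that case $x_k$ is the projection of $x_{k-1}-g_k/\beta_k$ onto $X$, where $g_k$ is a mini-batch gradient, and $y_N$ is a convex combination of $x_0,\dots,x_N$.

**Proposition 7** *Let $X$ be the simplex, $\Sigma=I$ and $N\le n^{1/9}$. Start the above recursion at a vertex, with any fixed $\beta_k>0$ and batch sizes $B_k\le\bar B$. Then for some linear $f$,*

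$$\mathbb E[f(y_N)-f^*]\ge\big(\tfrac12-o(1)\big)\sqrt{\ln n/\bar B}\qquad(n\to\infty).$$

**Proof** Assume $x_{0,1}=0$, and let $f(x)=-\frac12\sqrt{\ln n/\bar B}\,x_1$. For each $k$, we have $-\sqrt{B_k}\,g_{k,1}\le\sqrt{\ln n}$ except with probability at most $n^{-1/8}$. The number of indices $i\ne1$ with $-\sqrt{B_k}\,g_{k,i}\ge\sqrt{\ln n}$ is binomial with mean $n^{1/2-o(1)}$. By Chebyshev's inequality and a union bound, with probability $1-o(1)$ every iteration has at least $n^{1/4}$ indices with $g_{k,i}\le g_{k,1}$.

The projection has the form $x_{k,i}=(x_{k-1,i}-g_{k,i}/\beta_k-\tau_k)_+$ for a scalar $\tau_k$. If the first coordinate increases by $h>0$, then all those indices have $x_{k,i}\ge h$, which forces $h\le n^{-1/4}$. Hence $y_{N,1}\le Nn^{-1/4}=o(1)$. ∎

The polynomial batch schedules of CALSGD have $\bar B=\mathcal O(S/N)$, where $S$ is the total number of samples. In this regime the recursion needs $\Omega(Nw^2/\epsilon^2)$ samples, a factor $N$ more than the noise term of PCGS.

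## 4. Generalization to noise bounded in another norm

We now assume only a second moment bound, in the dual of an arbitrary norm $|\cdot|$. In exchange, $f$ must be convex and satisfy (1.2) on all of $\mathbb R^n$. The SFO must also be available and unbiased on a compact convex set $W\supseteq X$, with

$$\mathbb E|F'(v,\xi)-f'(v)|_*^2\le\bar\sigma^2,\qquad\forall v\in W.\tag{4.1}$$

By intersecting with a ball, we take $W\subseteq\{v:\|v\|\le D_X\}$. Let $\omega:W\to[0,\Omega]$ be continuous and 1-strongly convex with respect to $|\cdot|$. We assume that $W$ is simple enough to solve

$$P_\nu(c):=\min_{v\in W}\{\langle c,v\rangle+\nu\omega(v)\},\qquad\nu>0.\tag{4.2}$$

The set $X$ is still accessed only by the LO oracle.

Following the variable splitting of Thekumparampil et al. (2020), we let the two oracles act on different variables. We add a multiplier and update it in phases, so that the coupling coefficient can remain of order $L$. Put $\Gamma:=\bar\sigma\sqrt{2\Omega}$, assumed positive, and $\epsilon_s:=2^{-s}LD_X^2$.

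---

**Algorithm 2** The PCGS method under (4.1)

Set $p_0=0$. For $s=1,2,\dots$:

1. Set $N=\lceil53\cdot2^{s/2}\rceil$ and $S=\lceil(24\Gamma/\epsilon_s)^2\rceil$.
2. Let $\lambda$ be the average of $S$ stochastic gradients at $p_{s-1}$.
3. Run Algorithm 1 over $X\times W$ on
$$\Psi(x,v):=f(v)+\langle\lambda,x-v\rangle+4L\|x-v\|^2.$$
Use $B_k$ and $m$ from (2.10), $\beta=34L$, $\eta=0$, and the penalties
$$R_k(x,v)=\nu\omega(v)-\frac{\bar\sigma^2Q_k}{2\nu},\qquad\nu=\bar\sigma\sqrt{\frac{Q_0}{2\Omega}}.$$
Denote its output by $(p_s,q_s)$.

---

Each inner step consists of one LO call and one problem (4.2).

**Theorem 8** *Under the assumptions of this section, $\mathbb E[f(p_s)-f^*]\le\epsilon_s$ for all $s\ge1$. Consequently, a stochastic $\epsilon$-solution is found with $\mathcal O(\sqrt\kappa+\bar\sigma^2\Omega/\epsilon^2)$ SFO calls and $\mathcal O(\kappa)$ LO calls.*

**Proof** By the duality of strong convexity and smoothness,

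$$P_\nu(c+h)\ge P_\nu(c)+\langle P_\nu'(c),h\rangle-\frac{|h|_*^2}{2\nu}.$$

Adding independent centered vectors $h_j$ one at a time gives

$$\mathbb EP_\nu\Big(c+\sum_jh_j\Big)\ge P_\nu(c)-\frac1{2\nu}\sum_j\mathbb E|h_j|_*^2.\tag{4.3}$$

The noise in the gradient of $\Psi$ affects only the variable $v$. Hence (4.3) shows that the penalties are admissible, with $r=0$. Furthermore,

$$R_N(x^*,x^*)-M_0(0)\le\nu\Omega+\frac{\bar\sigma^2Q_0}{2\nu}=\Gamma\sqrt{Q_0}\le\frac{A_N\Gamma}{\sqrt S}.$$

The function $\Psi$ is convex and $17L$-smooth, $\Psi(x^*,x^*)=f^*$, and $X\times W$ has squared diameter at most $5D_X^2$. Theorem 2, applied conditionally on $\lambda$, yields

$$\mathbb E\Psi(p_s,q_s)-f^*\le340LD_X^2/N^2+\Gamma/\sqrt S.\tag{4.4}$$

Let $b:=\lambda-f'(p_{s-1})$. For any $\nu'>0$ we have $\min_{v\in W}\langle\pm b,v\rangle\ge P_{\nu'}(\pm b)-\nu'\Omega$. Using (4.3) at $c=0$ and optimizing $\nu'$, we get

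$$\mathbb E\max_{v,v'\in W}\langle b,v-v'\rangle\le2\Gamma/\sqrt S.\tag{4.5}$$

By convexity, $f(p_s)\le f(q_s)+\langle f'(p_s),p_s-q_s\rangle$. Young's inequality then gives

$$f(p_s)\le\Psi(p_s,q_s)+\frac{\|f'(p_s)-f'(p_{s-1})\|^2}{16L}+\langle b,q_s-p_s\rangle.$$

Write $H_s:=\mathbb E[f(p_s)-f^*]$. From (4.4), (4.5) and Step 1,

$$H_s\le\frac{\epsilon_s}4+\frac{\mathbb E\|f'(p_s)-f'(p_{s-1})\|^2}{16L}.$$

For $s=1$, the last term is at most $LD_X^2/16$, so $H_1\le\epsilon_1$.

For $s\ge2$, smoothness and convexity on $\mathbb R^n$, together with the optimality of $x^*$, give

$$\|f'(x)-f'(x^*)\|^2\le2L[f(x)-l_f(x^*;x)]\le2L[f(x)-f^*],\qquad\forall x\in X.$$

Thus $H_s\le(\epsilon_s+H_s+H_{s-1})/4$. By induction, $H_s\le(\epsilon_s+2\epsilon_s)/3=\epsilon_s$.

Phase $s$ makes at most $2S+N$ SFO calls and $4N^2$ LO calls. Summing the resulting geometric series up to $s=\max\{1,\lceil\log_2\kappa\rceil\}$ completes the proof. ∎

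For example, let $n\ge3$ and suppose $X$ lies in the $\ell_1$ ball of radius $D_1$. Let $W$ be the intersection of that ball with $\{\|v\|\le D_X\}$, and let $|\cdot|=\|\cdot\|_1$. Take $\omega(v)=\frac{e^2\ln n}2\|v\|_a^2$ with $a=1+1/\ln n$. The noise term becomes $\mathcal O(\bar\sigma^2D_1^2\ln n/\epsilon^2)$, where $\bar\sigma$ measures the noise in $\ell_\infty$. For the same oracle, $\sigma^2$ in (1.3) can be as large as $n\bar\sigma^2$. Whether Theorem 8 holds with feasible queries only remains open.

## References

- J. Abernethy, C. Lee, A. Sinha and A. Tewari. Online linear optimization via smoothing. *COLT*, 2014.
- F. Bach. Duality between subgradient and conditional gradient methods. *SIAM J. Optim.*, 2015.
- G. Braun, S. Pokutta and D. Zink. Lazifying conditional gradient algorithms. *ICML*, 2017.
- A. d'Aspremont. Smooth optimization with approximate gradient. *SIAM J. Optim.*, 2008.
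- B. Dubois-Taine, F. Bach, Q. Berthet and A. Taylor. Fast stochastic composite minimization and an accelerated Frank-Wolfe algorithm under parallelization. *NeurIPS*, 2022.
- M. Frank and P. Wolfe. An algorithm for quadratic programming. *Naval Res. Logist. Quart.*, 1956.
- B. Grimmer and N. Liu. Lower bounds for linear minimization oracle methods optimizing over strongly convex sets. arXiv:2602.22608, 2026.
- E. Hazan and H. Luo. Variance-reduced and projection-free stochastic optimization. *ICML*, 2016.
- E. Hazan and E. Minasyan. Faster projection-free online learning. *COLT*, 2020.
- M. Jaggi. Revisiting Frank-Wolfe: Projection-free sparse convex optimization. *ICML*, 2013.
- A. Kalai and S. Vempala. Efficient algorithms for online decision problems. *J. Comput. Syst. Sci.*, 2005.
- G. Lan. The complexity of large-scale convex programming under a linear optimization oracle. arXiv:1309.5550, 2013.
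- G. Lan, S. Pokutta, Y. Zhou and D. Zink. Conditional accelerated lazy stochastic gradient descent. *ICML*, 2017.
- G. Lan and Y. Zhou. Conditional gradient sliding for convex optimization. *SIAM J. Optim.*, 2016.
- A. Nemirovski and D. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.
- Y. Ouyang and T. Squires. Universal conditional gradient sliding for convex optimization. arXiv:2103.11026, 2021.
- A. Rakhlin, O. Shamir and K. Sridharan. Relax and randomize: From value to algorithms. *NeurIPS*, 2012.
- A. Suggala and P. Netrapalli. Follow the perturbed leader: Optimism and fast parallel algorithms for smooth minimax games. *NeurIPS*, 2020.
- S. Takahashi. Adaptive conditional gradient sliding: Projection-free and line-search-free acceleration. arXiv:2601.20443, 2026.
- K. Talwar, A. Thakurta and L. Zhang. Private empirical risk minimization beyond the worst case: The effect of the constraint set geometry. arXiv preprint, 2014.
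- K. Thekumparampil, P. Jain, P. Netrapalli and S. Oh. Projection efficient subgradient method and optimal nonsmooth Frank-Wolfe method. *NeurIPS*, 2020.
- R. van Handel. On the subgaussian comparison theorem. arXiv preprint, 2025.
- R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.
- A. Yurtsever, S. Sra and V. Cevher. Conditional gradient methods via stochastic path-integrated differential estimator. *ICML*, 2019.
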